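# An intermediate value argument for the infimum of an upper envelope

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\Phi(x)=\sup_{\lambda\in I}(\alpha(\lambda)\varphi(x)+\beta(\lambda)\psi(x)+\omega(x))$, where $x$ runs over a topological space and $I$ is a real interval. B. Ricceri determined $\inf\Phi$ by means of a minimax theorem that rests on the theory of multifunctions. We prove his three basic theorems directly, with no minimax theorem and no multifunctions. The key step is one application of the intermediate value theorem to the function $\alpha'(\lambda)\varphi+\beta'(\lambda)\psi$. The argument also removes the sup-compactness assumption from the third theorem.

## 1. Introduction

In this note, $X$ denotes a non-empty topological space and $I$ a real interval with more than one point (the excluded cases are trivial). We fix continuous functions $\varphi,\psi,\omega:X\to\mathbf R$ and $\alpha,\beta:I\to\mathbf R$, and put
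$$f(x,\lambda)=\alpha(\lambda)\varphi(x)+\beta(\lambda)\psi(x)+\omega(x),\qquad \Phi(x)=\sup_{\lambda\in I}f(x,\lambda).$$
One always has
$$\sup_{\lambda\in I}\inf_{x\in X}f(x,\lambda)\le\inf_X\Phi. \tag{1.1}$$
The two sides can differ: for $X=\{-1,1\}$, $I=[-1,1]$ and $f(x,\lambda)=\lambda x-\lambda^2$, they are $0$ and $1/4$. Ricceri [9] found conditions under which they agree, and our purpose is to give a short, self-contained proof of his results.

A function $u:X\to\mathbf R$ is called *inf-connected* if all the sets $\{u<r\}$, $r\in\mathbf R$, are connected, and *inf-compact* if all the sets $\{u\le r\}$ are compact. Given a set $A$ with $\operatorname{int}(I)\subseteq A\subseteq I$, consider the following conditions.

$(c_1)$ The function $f(\cdot,\lambda)$ is inf-connected for every $\lambda$ in a dense subset $D$ of $I$.

$(c_2)$ On $A$, the functions $\alpha,\beta$ are differentiable and $\alpha'$ has no zeros. With $g=\beta'/\alpha'$, there is $\varepsilon\in\{1,-1\}$ such that $\varepsilon g$ is strictly increasing on $A$, and $\varepsilon\alpha'(\lambda)\psi(x)<0$ whenever $\lambda\in A$ and $\psi(x)\ne0$.

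The choice $\varepsilon=1$ corresponds to the alternatives $(i_3)$, $(i_3')$ of [9], and $\varepsilon=-1$ to $(i_4)$, $(i_4')$. We number the three theorems as in [9].

**THEOREM 1.1.** – *Let $I=[a,b]$ and $A=\,]a,b[$. Suppose that $(c_1)$ and $(c_2)$ hold and that $\alpha,\beta$ are $C^1$ on $A$, so that $g(A)$ is an interval. Define $h:\mathbf R\to I$ by*
$$h(\mu)=\begin{cases}g^{-1}(\mu)&\text{if }\mu\in g(A),\\ a&\text{if }\varepsilon\mu<\varepsilon g(\lambda)\text{ for all }\lambda\in A,\\ b&\text{if }\varepsilon\mu>\varepsilon g(\lambda)\text{ for all }\lambda\in A.\end{cases}$$
*Then*
$$\Phi(x)=\begin{cases}f\big(x,h(-\varphi(x)/\psi(x))\big)&\text{if }\psi(x)\ne0,\\ \max\{\alpha(a)\varphi(x),\alpha(b)\varphi(x)\}+\omega(x)&\text{if }\psi(x)=0,\end{cases}$$
*and (1.1) is an equality.*

**THEOREM 1.2.** – *Let $I$ and $A$ be arbitrary. Besides $(c_1)$ and $(c_2)$, suppose that:*

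$(c_3)$ *$-\varphi(x)/\psi(x)\in g(A)$ whenever $\psi(x)\ne0$;*

$(c_4)$ *$X$ carries a topology $\tau_1$, not necessarily the given one, in which all the functions $f(\cdot,\lambda)$, $\lambda\in I$, are lower semicontinuous and one of them, $f(\cdot,\lambda_0)$, is inf-compact.*

*Then*
$$\Phi(x)=\begin{cases}f\big(x,g^{-1}(-\varphi(x)/\psi(x))\big)&\text{if }\psi(x)\ne0,\\ \sup_{\lambda\in I}(\alpha(\lambda)\varphi(x))+\omega(x)&\text{if }\psi(x)=0,\end{cases}$$
*and (1.1) is an equality.*

**THEOREM 1.3.** – *Suppose that $(c_1)$–$(c_4)$ hold and that $\psi$ has no zeros. Then $\Phi$ attains its infimum. If $\tilde x$ is any global minimum of $\Phi$ and $\tilde\lambda=g^{-1}(-\varphi(\tilde x)/\psi(\tilde x))$, then*
$$f(\tilde x,\tilde\lambda)=\inf_{x\in X}f(x,\tilde\lambda).$$

In [9], Theorem 1.3 has the further assumption that $f(x_0,\cdot)$ is sup-compact (that is, $-f(x_0,\cdot)$ is inf-compact) for some $x_0\in X$. Section 3 gives an application in which this assumption can fail.

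The proofs in [9] invoke the minimax theorem [7, Theorem 2]. That theorem is in turn deduced from three results on multifunctions:

- the connectedness of the graph of a suitable lower semicontinuous multifunction [5, Proposition 5.7];
- the upper semicontinuity of the multifunction of global maxima [7, Proposition 1];
- an intersection principle for connected subsets of $X\times I$ [4, Theorem 2.2].

For non-compact $I$, [6, Proposition 2.1] is used as well.

We use none of these results. Our observation is that, for a fixed interior point $\lambda$ of $I$, the points $x$ for which $\lambda$ maximizes $f(x,\cdot)$ are exactly the zeros of the continuous function $\alpha'(\lambda)\varphi+\beta'(\lambda)\psi$. So the intermediate value theorem, on a single sublevel set in $X$, can replace all the work in $X\times I$. This relies on differentiability in $\lambda$, and does not reprove the general theorem of [7].

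The other ingredients are known. The sign computation in Lemma 2.1 is the one in [9], and property (2.1) is pseudo-concavity in the sense of Mangasarian [3]. Proving a minimax equality by showing through connectedness that level sets meet is a classical method; see Wu [10] and Joó [2]. The contradiction that ends Lemma 2.2 is the one reached by other means in [7]. The passage from two intervals to a whole family is the one-dimensional case of Helly's theorem [1], which we prove where it is needed.

## 2. Proofs of the main results

In the two lemmas, we assume the hypotheses of Theorem 1.1 or those of Theorem 1.2. In the second case, $h$ stands for $g^{-1}$. We write
$$f'(x,\lambda)=\alpha'(\lambda)\varphi(x)+\beta'(\lambda)\psi(x)\quad\text{for }\lambda\in\operatorname{int}(I),\qquad m(x)=h\left(-\frac{\varphi(x)}{\psi(x)}\right)\quad\text{for }\psi(x)\neq0.$$

**LEMMA 2.1.** – *Let $x\in X$. If $\psi(x)\ne0$, then $m(x)$ is the only global maximum of $f(x,\cdot)$. If $\psi(x)=0$, then $f(x,\cdot)$ is monotone. In both cases, for $\lambda\in\operatorname{int}(I)$ and $t\in I$,*
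$$f(x,t)>f(x,\lambda)\ \Longrightarrow\ (t-\lambda)f'(x,\lambda)>0. \tag{2.1}$$

PROOF. Let $\psi(x)\ne0$ and $\mu=-\varphi(x)/\psi(x)$. Then
$$f'(x,\lambda)=\big[\varepsilon\alpha'(\lambda)\psi(x)\big]\,\big[\varepsilon g(\lambda)-\varepsilon\mu\big].$$
The first factor is negative, and the second has the sign of $\lambda-h(\mu)$. Thus $f'(x,\lambda)$ has the sign of $m(x)-\lambda$, which gives the first assertion.

If $\psi(x)=0$, then $f'(x,\lambda)=\alpha'(\lambda)\varphi(x)$. Its sign does not depend on $\lambda$, because a derivative without zeros on an interval has constant sign (Darboux's theorem). This gives the second assertion.

In both cases, the sign of $f'(x,\cdot)$ is non-increasing. If $f(x,t)>f(x,\lambda)$, the mean value theorem gives $\xi$ strictly between $\lambda$ and $t$ with $(t-\lambda)f'(x,\xi)>0$. By the monotonicity of the sign, $(t-\lambda)f'(x,\lambda)>0$ too. △

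The formulas for $\Phi$ in Theorems 1.1 and 1.2 follow at once. For the remaining assertions, given $r\in\mathbf R$, put
$$K(x)=\{\lambda\in I: f(x,\lambda)\ge r\}.$$
This set is closed in $I$. It is also an interval: at a point $\lambda\notin K(x)$ lying between two points of $K(x)$, (2.1) would make $f'(x,\lambda)$ both positive and negative.

**LEMMA 2.2.** – *If $r\le\inf_X\Phi$, then any two non-empty sets $K(y)$, $K(z)$ meet.*

PROOF. Suppose that they are disjoint, and take $s\in K(y)$ and $t\in K(z)$, say with $s<t$. Since $[s,t]$ is connected, the open set $]s,t[\,\setminus(K(y)\cup K(z))$ is non-empty. Choose $\lambda\in D$ in it. Then $y$ and $z$ belong to
$$S=\{x\in X: f(x,\lambda)<r\},$$
which is connected by $(c_1)$. As $f(y,s)>f(y,\lambda)$ and $f(z,t)>f(z,\lambda)$, (2.1) gives
$$f'(y,\lambda)<0<f'(z,\lambda).$$
Hence the continuous function $f'(\cdot,\lambda)$ vanishes at some $u\in S$. By (2.1) again, $\lambda$ is a global maximum of $f(u,\cdot)$. So $\Phi(u)=f(u,\lambda)<r$, a contradiction. △

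*Proof of Theorem 1.1.* Take $r=\inf_X\Phi$. Since $I$ is compact, $r<+\infty$, and if $r=-\infty$ there is nothing to prove. Otherwise, each $f(x,\cdot)$ attains its maximum $\Phi(x)\ge r$, so $K(x)$ is a non-empty compact interval $[p(x),q(x)]$. By Lemma 2.2, $p(y)\le q(z)$ for all $y,z\in X$. Therefore $\lambda^*=\sup_Xp$ belongs to every $K(x)$. This means that $\inf_Xf(\cdot,\lambda^*)\ge r$, so (1.1) is an equality. △

*Proof of Theorem 1.2.* Take any real $r<\inf_X\Phi$. It suffices to find a point common to all the sets $K(x)$.

The $\tau_1$-open sets $\{f(\cdot,\lambda)>r\}$, $\lambda\in I$, cover $X$. Finitely many of them, with parameters $\lambda_1,\dots,\lambda_n$, cover the $\tau_1$-compact set $\{f(\cdot,\lambda_0)\le r\}$. So every $K(x)$ contains one of $\lambda_0,\dots,\lambda_n$. Let $J\subseteq I$ be a compact interval containing these points.

The sets $K(x)\cap J$ are non-empty compact intervals, and any two of them meet. Indeed, Lemma 2.2 gives some $\lambda\in K(y)\cap K(z)$, and the point of $J$ nearest to $\lambda$ lies in every interval that contains $\lambda$ and meets $J$. As before, the supremum of the left endpoints of the sets $K(x)\cap J$ belongs to all of them. △

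*Proof of Theorem 1.3.* The function $\Phi(x)=f(x,m(x))$ is real-valued. It is $\tau_1$-lower semicontinuous, being a supremum of such functions, and hence $\tau_1$-inf-compact, since $\Phi\ge f(\cdot,\lambda_0)$. So it attains its infimum.

Let $\tilde x$ be any global minimum, and take $r=\Phi(\tilde x)$. By Lemma 2.1, each $K(x)$ contains $m(x)$, while $K(\tilde x)=\{\tilde\lambda\}$. Lemma 2.2 then gives $\tilde\lambda\in K(x)$ for all $x\in X$. In other words, $f(x,\tilde\lambda)\ge r=f(\tilde x,\tilde\lambda)$. △

**REMARK 2.1.** – The sets $K(x)$ are intervals for every $r$. So, contrary to a remark in the introduction of [9], the hypotheses of these theorems force $f(x,\cdot)$ to be quasi-concave. Once this is noticed, the equality in Theorem 1.1 can also be obtained by quoting another minimax theorem of Ricceri, [5, Theorem 5.7], restated in [8, Theorem 2.A]. The proofs above do not depend on that result either.

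## 3. An application

Theorem 3.5 of [9] assumes that $\varphi/\psi$ is bounded below, in order to secure sup-compactness. By Theorem 1.3, this restriction can be dropped.

**THEOREM 3.1.** – *Suppose that $\psi>0$ and that $I$ contains the range of $\varphi/\psi$. Suppose also that*
$$f(x,\lambda)=e^\lambda\big(\varphi(x)+(1-\lambda)\psi(x)\big)+\omega(x)$$
*satisfies $(c_1)$ and $(c_4)$. Then $\psi e^{\varphi/\psi}+\omega$ has a global minimum. Every such minimum $\tilde x$ is also a global minimum of*
$$\varphi+(1-\tilde\lambda)\psi+e^{-\tilde\lambda}\omega,\qquad\text{where }\ \tilde\lambda=\frac{\varphi(\tilde x)}{\psi(\tilde x)}.$$

PROOF. Here $\alpha(\lambda)=e^\lambda$ and $\beta(\lambda)=(1-\lambda)e^\lambda$, so $g(\lambda)=-\lambda$. Conditions $(c_2)$ and $(c_3)$ hold with $A=I$ and $\varepsilon=-1$. Moreover, $m=\varphi/\psi$ and $\Phi=\psi e^{\varphi/\psi}+\omega$. Apply Theorem 1.3 and divide by $e^{\tilde\lambda}$. △

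**REMARK 3.1.** – If $I$ is unbounded below, then $f(x,\lambda)\to\omega(x)$ as $\lambda\to-\infty$, so none of the functions $f(x,\cdot)$ is sup-compact. An instance covered by Theorem 3.1 is $X=I=\mathbf R$, $\varphi(x)=x$, $\psi(x)=1$, $\omega(x)=x^2$.

## References

Results of [6]–[9] are numbered as in the arXiv versions.

[1] E. HELLY, *Über Mengen konvexer Körper mit gemeinschaftlichen Punkten*, Jahresber. Deutsch. Math.-Verein., **32** (1923), 175-176.

[2] I. JOÓ, *A simple proof for von Neumann's minimax theorem*, Acta Sci. Math. (Szeged), **42** (1980), 91-94.

[3] O. L. MANGASARIAN, *Pseudo-convex functions*, J. SIAM Control Ser. A, **3** (1965), 281-290.

[4] B. RICCERI, *Some topological mini-max theorems via an alternative principle for multifunctions*, Arch. Math. (Basel), **60** (1993), 367-377.

[5] B. RICCERI, *Nonlinear eigenvalue problems*, in "Handbook of Nonconvex Analysis and Applications", D. Y. Gao and D. Motreanu eds., 543-595, International Press, 2010.

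[6] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152; arXiv:1612.08191.

[7] B. RICCERI, *Minimax theorems in a fully non-convex setting*, J. Nonlinear Var. Anal., **3** (2019), 45-52; arXiv:1812.06826.

[8] B. RICCERI, *Miscellaneous applications of certain minimax theorems II*, Acta Math. Vietnam., **45** (2020), 515-524; arXiv:1810.08957.

[9] B. RICCERI, *On the infimum of the upper envelope of certain families of functions*, J. Convex Anal., **32** (2025), 789-800; arXiv:2410.07450.

[10] WU WEN-TSÜN, *A remark on the fundamental theorem in the theory of games*, Sci. Record (N.S.), **3** (1959), 229-233.
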